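# Weak Learners and Weak Instruments: A Sharp Threshold for Boosted Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting works with any weak learner that has a positive edge $\gamma$, and instrumental variable regression works with any instruments that have a positive strength $\rho$. We ask whether both can be weak at once. For a structural function given by a link applied to a boosted ensemble, every $\rho>0$ permits estimation from polynomially many observations. Computation, however, has a sharp threshold. If $\gamma^2+\rho>1$, a variant of the boostIV algorithm recovers the structural function in polynomial time, even with more base learners than observations. If $\gamma^2+\rho<1$ and the link is convex, concave or sigmoidal, no polynomial-time estimator of any form does so, unless NP = RP. For convex links, no such estimator can even improve on a constant prediction by a fixed percentage. In particular, a single logistic or ReLU neuron is tractable at $\rho=1$ and intractable at every $\rho<1$.

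## 1 Introduction

The appeal of boosting is that it asks very little of its base learner. Any fixed advantage over guessing can be turned into arbitrary accuracy at polynomial cost (Schapire, 1990). Instrumental variables (IVs) make a similar promise. They may explain only a small part of the variation in the regressors, and a larger sample makes up for it.

Bakhitov and Singh (2021) combine the two ideas in their boostIV algorithm. Their aim is to learn a structural function of many endogenous regressors without choosing a sieve and without the curse of dimensionality. Their analysis, like much of the later theory for machine-learned IV estimators, assumes that a possibly nonconvex moment criterion can be approximately minimized. This leaves open whether the promises of boosting and of instruments can both be kept by an algorithm that runs in reasonable time.

In this paper, we show that in general they cannot, and we find the exact trade-off. The structural function is a monotone link applied to an ensemble of base learners. Its *edge* $\gamma$ is the guaranteed correlation between the current error and a linear fit on the base learners. The *strength* $\rho$ of the instruments is the smallest first-stage $R^2$ of such an error. Both are fixed numbers, so "weak" does not refer to local-to-zero asymptotics. Apart from the case of equality, and unless NP = RP, polynomial-time estimation is possible if and only if

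$$\gamma^2+\rho>1. \tag{1}$$

This holds for every convex, concave or sigmoidal Lipschitz link. Boosting works throughout region (1), so no other method has a larger range.

The negative half is the main contribution. It applies to correctly specified, globally identified models, and it holds even if the estimator knows the distribution of the data. The estimator may return any efficiently computable function, such as a kernel fit or an overparameterized network. We also obtain hardness at every $\rho<1$ for additive ensembles with neural base learners.

Our work is related to three literatures. The first is the statistical theory of nonparametric IV regression (Newey and Powell, 2003). The number $\rho^{-1/2}$ is the usual measure of ill-posedness over the model class (Blundell et al., 2007; Dikkala et al., 2020). Guarantees are now available for general function classes, deep features and adaptive tuning (Bennett et al., 2023; Kim et al., 2025; Tan and Syrgkanis, 2026). For nonlinear classes they take the optimization as given. Kernel estimators are computable, but are linear in their parameters (Meunier et al., 2024).

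The second concerns algorithms. Without endogeneity, a monotone link is no obstacle to efficient learning (Kalai and Sastry, 2009; Kakade et al., 2011). Our upper bound adapts the potential argument of these papers. Forneron and Zhong (2023) give sufficient rank conditions for the global convergence of gradient methods in nonconvex GMM.

The third concerns hardness. NP-hardness is known for optimizing the quantile IV criterion (Zhu, 2018), for absolute value equations (Mangasarian, 2007), and for fitting halfspaces to label proportions (Saket, 2021). Those results impose no lower bound on instrument strength. To our knowledge, no computational threshold in that strength was known. Our reduction uses the isolation theorem of Valiant and Vazirani (1986), the low-degree extension of Babai et al. (1991), and the linear programs of Sherali and Adams (1990). It is related to the inapproximability of norm maximization over polytopes (Brieden, 2002). As in Austrin and Khot (2014), the distance of a code replaces the PCP theorem. The new difficulty is that identification must hold with a nearly optimal constant at every distance from the truth.

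Section 2 sets up the model, and Section 3 defines the edge. Section 4 gives the algorithm. Section 5 states the results, and Section 6 concludes. Proofs are in the Appendix.

## 2 Set-up

We observe i.i.d. draws from the model

$$y=g(x)+\varepsilon,\qquad \mathbb E[\varepsilon\mid z]=0,\qquad |y|\le Y.$$

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the $L^2$ norm and inner product. The operator $Tf=\mathbb E[f(x)\mid z]$ is an orthogonal projection in $L^2$.

We are given base learners $\varphi=(\varphi_1,\dots,\varphi_d)'$ with values in $[-1,1]$, a scale $B$, and a nonconstant, nondecreasing, Lipschitz link $\sigma$. For $\theta$ in the probability simplex $\Theta\subset\mathbb R^d$, put

$$F_\theta(x)=B\,\theta'\varphi(x),\qquad f_\theta(x)=\sigma(F_\theta(x)).$$

If the base learners are closed under negation, the functions $F_\theta$ are all ensembles with 1-norm at most $B$. The identity link gives the additive model of Bakhitov and Singh. Taking $\varphi_j(x)=x_j$ gives a single neuron.

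**Assumption 1 (Specification).** $g=f_{\theta^*}$ for some $\theta^*\in\Theta$.

**Assumption 2 (Instrument strength).** For a given $\rho\in(0,1]$,

$$\|T(f_\theta-g)\|^2\ge\rho\,\|f_\theta-g\|^2\qquad\text{for all }\theta\in\Theta.$$

Assumption 2 makes the problem globally identified and well-posed. Ordinary regression has $z=x$ and $\rho=1$.

We do not want hardness to come from a complicated first stage. The next definition therefore uses an instrument with finitely many values.

**Definition 1.** The pair $(\sigma,\rho)$ is *tractable* if some randomized estimator has the following property. Whenever Assumptions 1 and 2 hold and $z$ takes $K$ values, it runs in time polynomial in $d,K,B,Y,1/\epsilon$. With probability at least $2/3$, it returns a function $\hat g$ with $\|\hat g-g\|^2\le\epsilon$.

We require only that $\hat g$ can be evaluated in polynomial time. Real numbers are supplied to the precision requested, and $\sigma$ is assumed computable in polynomial time. The standard hypothesis NP ≠ RP says that satisfiability has no randomized polynomial-time algorithm.

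## 3 Revisiting the weak learning condition

In regression boosting, the edge is the cosine of the angle between the current error and the weak learner's fit (Duffy and Helmbold, 2002). Let $s_0$ and $s_1$ be the infimum and supremum of the difference quotients of $\sigma$. Define

$$\gamma=\frac{2\sqrt{s_0s_1}}{s_0+s_1},\qquad\text{so that}\qquad 1-\gamma^2=\Big(\frac{s_1-s_0}{s_1+s_0}\Big)^2.$$

Set $\kappa=1$ if $\rho=1$. Otherwise set

$$\kappa=\sqrt\rho\,\Big(\gamma\sqrt\rho-\sqrt{(1-\gamma^2)(1-\rho)}\Big),$$

which is positive exactly when (1) holds.

**Lemma 1.** Let Assumption 1 hold, and write $e=g-f_\theta$ and $\Delta=F_{\theta^*}-F_\theta$.

(a) Under every distribution of $x$, $\langle e,\Delta\rangle\ge\gamma\|e\|\|\Delta\|$.

(b) If Assumption 2 holds and $\kappa>0$, then $\langle Te,\Delta\rangle\ge(\kappa/s_1)\|e\|^2$.

Part (a) is the classical Kantorovich inequality. It shows that least squares on the base learners always has edge at least $\gamma$. Under endogeneity we can only see $Te$, which may be rotated away from $e$ by a further angle $\arccos\sqrt\rho$. Condition (1) says that the two angles add up to less than a right angle.

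## 4 Boosting the IV regression through a link

We use two independent samples of size $n$. The first is used to learn the instruments $\pi_j(z)=\mathbb E[\varphi_j(x)\mid z]$. On the second, we repeatedly apply a convex version of the boostIV step to a working response. Let $L=Y+|\sigma(0)|+s_1B$, which bounds every residual. Let $\iota_j$ denote the $j$th unit vector.

> **Algorithm 1: boostIV with a link**
>
> **First stage.** On the first sample, obtain estimates $\hat\pi_j$ with values in $[-1,1]$. Put $H_\theta(z)=B\theta'\hat\pi(z)$.
>
> **Second stage.** Choose any $\theta_1\in\Theta$ and set $\nu=B/(L\sqrt n)$. For $t=1,\dots,n$:
>
> 1. Form $u_i=H_{\theta_t}(z_i)+\nu\,(y_i-f_{\theta_t}(x_i))$ on the second sample, and set $\theta=\theta_t$.
> 2. For $m=1,\dots,n^2$, find the $j$ that maximizes $\sum_i(u_i-H_\theta(z_i))\hat\pi_j(z_i)$, and replace $\theta$ by $\theta+\frac{2}{m+1}(\iota_j-\theta)$.
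> 3. Set $\theta_{t+1}=\theta$.
>
> **Output.** $\hat g=n^{-1}\sum_{t=1}^n f_{\theta_t}$.

The algorithm does not need to know $\rho$. The iteration counts are chosen to keep the proof short.

## 5 Theoretical properties

### 5.1 Statistical feasibility

We first check that (1) has no statistical significance. Let $\mathbb E_n$ denote a sample average. In Theorems 1 and 2, $C$ is an absolute constant.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $z$ take $K$ values. Let $\tilde\theta$ minimize $\sum_{a}|\mathbb E_n[(y-f_\theta(x))1\{z=a\}]|$ over $\Theta$. With probability at least $1-\delta$,

$$\|f_{\tilde\theta}-g\|^2\le\frac{Cs_1BL}{\rho}\sqrt{\frac{K+\log(2d/\delta)}{n}}.$$

### 5.2 Convergence above the threshold

Here the instrument is arbitrary. Let $\delta_n=\max_j\|\hat\pi_j-\pi_j\|$ be the first-stage error.

**Theorem 2.** Let Assumptions 1 and 2 hold, and suppose that $\gamma^2+\rho>1$ or $\rho=1$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies

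$$\|\hat g-g\|^2\le\frac{Cs_1BL}{\kappa}\left(\sqrt{\frac{\log(2d/\delta)}{n}}+\delta_n\right).$$

If $z$ takes $K$ values, cell means give $\delta_n=O_p\big(\sqrt{K\log(2dK)/n}\big)$, uniformly over distributions.

The number of base learners enters only through its logarithm, so it may greatly exceed $n$.

### 5.3 Hardness below the threshold

Call $\sigma$ *sigmoidal* if it is bounded, and is convex and nonconstant on some half-line $(-\infty,a]$. The logit and probit links are examples. Sigmoidal links have $\gamma=0$.

The lower bound rests on two lemmas. The first turns a Boolean formula into a polytope whose image is a thin needle, with the satisfying assignment at its tip. For an array $V\in\mathbb R^{\mathcal I\times\mathcal A}$, let $|V|^2=(\#\mathcal I)^{-1}\sum_{i,\alpha}V_{i\alpha}^2$. We write $V\cdot V'$ for the corresponding inner product.

**Lemma 2 (Needle).** Fix $\epsilon\in(0,1)$. From a 3-CNF formula one can compute, in polynomial time,

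- a matrix $A\in\{0,\pm1\}^{N\times d}$ and polynomially bounded integers $D$ and $Q$;
- a distinguished coordinate $w_0$ of $w\in\mathbb R^d$;
- a linear map $V:\mathbb R^d\to\mathbb R^{\mathcal I\times\mathcal A}$, each row of which consists of zeros and distinct coordinates of $w$.

If the formula has exactly one satisfying assignment, there is a vector $w^*\ge0$ with $Aw^*=0$, $w_0^*=1$ and $\mathbf 1'w^*=D$ for which the following hold.

(a) Each row of $V^*=V(w^*)$ is a unit coordinate vector, and the assignment can be read off from $V^*$.

(b) For every $w\ge0$ there is $\lambda\in[0,w_0]$ such that

$$|V(w)-(w_0-\lambda)V^*|\le\epsilon\lambda+Q\|Aw\|_2. \tag{2}$$

(c) If also $\mathbf 1'w=D$, statement (b) holds with $w_0$ replaced by $1$.

The factor $\lambda$ on the right of (2) is essential. It controls all feasible directions, however close $w$ is to the truth.

The second lemma shows that strength close to $1-\gamma^2$ can be maintained along the whole needle, even though the index has a constant mean there.

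**Lemma 3.** Let $\sigma$ be convex or sigmoidal, and let $0<\rho'<1-\gamma^2$. There are a rational $a_0$ at which $\sigma$ has a positive right derivative, a constant $c>0$, and a mean-zero variable $U$ with two rational values and rational probabilities, such that

$$e_\lambda=\sigma(a_0+U)-\sigma(a_0+(1-\lambda)U)$$

satisfies

$$(\mathbb Ee_\lambda)^2\ge\rho'\,\mathbb Ee_\lambda^2,\qquad \mathbb Ee_\lambda^2\ge c\lambda^2\qquad\text{for all }\lambda\in[0,1]. \tag{3}$$

In the hard design, one value of the instrument carries a random embedding of the needle. The remaining values impose $Aw=0$. The data can be generated without knowing the satisfying assignment, yet any useful estimate of $g$ reveals it.

**Theorem 3.** Suppose NP ≠ RP and $\gamma^2+\rho<1$. Consider designs that satisfy Assumptions 1 and 2, with $\varphi_j(x)=x_j$ and a $K$-valued instrument. No estimator running in time polynomial in $d,K,B,Y$ attains either of the following guarantees with probability $2/3$ on all such designs.

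(a) For convex or concave $\sigma$ and any fixed $\epsilon_1\in(0,1)$,

$$\|\hat g-g\|^2\le(1-\epsilon_1)\operatorname{Var}g(x).$$

This remains true when $\operatorname{Var}g(x)$ is restricted to equal a suitable positive constant.

(b) For sigmoidal $\sigma$ and a suitable constant $\epsilon_0=\epsilon_0(\sigma,\rho)>0$,

$$\|\hat g-g\|^2\le\epsilon_0.$$

### 5.4 Additive ensembles of neurons

The same obstacle appears when the nonlinearity is inside the base learner, and it does not depend on bounding the weights. Let $\mathcal N$ be the class of all finite sums $\sum_l\max(0,w_l'x)$, with any number of terms and arbitrary $w_l\in\mathbb R^d$.

**Theorem 4.** Suppose NP ≠ RP, and let $\sigma(u)=\max(0,u)$ and $\rho<1$. No estimator meets Definition 1, even on the designs in which $g$ is a single neuron and

$$\|T(f-g)\|^2\ge\rho\|f-g\|^2\qquad\text{for every }f\in\mathcal N.$$

Thus the instruments may explain 99.9 percent of the error of every such ensemble, and the truth may be one base learner, while estimation remains intractable.

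### 5.5 The threshold

Theorems 2 and 3 together give the main result.

**Theorem 5.** Let $\sigma$ be convex, concave or sigmoidal. The pair $(\sigma,\rho)$ is tractable if $\rho=1$ or

$$\rho>\Big(\frac{s_1-s_0}{s_1+s_0}\Big)^2.$$

If the reverse strict inequality holds, the pair is not tractable unless NP = RP.

| Link | Edge $\gamma$ | Critical strength |
|---|---|---|
| Identity | $1$ | $0$ |
| Convex, with $s_1=3s_0$ | $\sqrt3/2$ | $1/4$ |
| Leaky ReLU with slopes $s$ and $1$ | $2\sqrt s/(1+s)$ | $(1-s)^2/(1+s)^2$ |
| ReLU, softplus, logit, probit | $0$ | $1$ |

## 6 Conclusion

A weak learner can be paid for with iterations, and a weak instrument with observations. When both are weak, polynomial resources suffice only up to the boundary $\gamma^2+\rho=1$, and boosting reaches that boundary. A bounded measure of ill-posedness, which is enough for statistical guarantees, is therefore not enough for computational ones.

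The lower bounds concern the worst case, and they let $B$ grow polynomially with $d$. Particular designs can be easier. We have not settled the case $\gamma^2+\rho=1$ with $0<\gamma<1$, or the exact threshold for links outside the three families considered.

## Appendix A. Auxiliary Lemmas

Write $R_\theta=y-f_\theta(x)$.

**Lemma A1.** Let $\Psi$ be a finite family of functions of $z$ that are bounded by one. With probability at least $1-\delta$,

$$\sup_{\theta\in\Theta,\ \psi\in\Psi}|(\mathbb E_n-\mathbb E)R_\theta\psi|\le CL\sqrt{\log(2d\,\#\Psi/\delta)/n}.$$

*Proof.* By Massart's finite class bound, the Rademacher complexity of $\{F_\theta\}$ is at most $B\sqrt{2\log(2d)/n}$. Fix $\psi$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) bound the expected supremum over $\theta$ by $CL\sqrt{\log(2d)/n}$. Since $|R_\theta\psi|\le L$, the bounded differences inequality and a union bound over $\Psi$ finish the proof. ∎

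**Lemma A2.** Let $0<\rho<\rho'\le1$, and suppose $(\mathbb E\bar e)^2\ge\rho'\|\bar e\|^2$. There is a constant $C$, depending only on $\rho'-\rho$, such that every $e\in L^2$ satisfies

$$(\mathbb Ee)^2-\rho\|e\|^2\ge\tfrac12(\rho'-\rho)\|\bar e\|^2-C\|e-\bar e\|^2.$$

*Proof.* Expanding both squares bounds the left side below by

$$(\rho'-\rho)\|\bar e\|^2-4\|\bar e\|\|e-\bar e\|-\|e-\bar e\|^2.$$

Now apply Young's inequality to the middle term. ∎

### Encoding a formula

Fix a rational $\beta\in(0,1/8]$ and a 3-CNF formula with $v$ variables, where $v$ is large. Let $h=\lceil\log v/\log\log v\rceil$. Let $r$ be the least integer with $h^r\ge v$, and let $q$ be the least prime with $q\ge hr^2/\beta^2$. Then $r=O(\log v/\log\log v)$ and $\log q=O(\log\log v)$. Hence $q^r$ and $q^h$ are polynomial in $v$.

Call the elements of $\mathbb F_q^r$ *points*. Identify the variables with distinct points of the grid $\{0,\dots,h-1\}^r$. The allowed values are $\{0,1\}$ at a variable, $\{0\}$ at any other grid point, and $\mathbb F_q$ elsewhere.

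A *window* is a single point, an axis-parallel line, or the set of variables of a clause. A *label* of a window is an assignment of allowed values to its points. On a line, it must be a polynomial of degree less than $h$. On a clause, it must satisfy the clause. There are polynomially many windows and labels. Two distinct labels of a line agree on at most a fraction $h/q$ of its points.

Every function on the grid has a unique extension of degree less than $h$ on all axis-parallel lines, obtained by interpolating one coordinate at a time. Suppose the formula has exactly one satisfying assignment. Then exactly one function $c^*:\mathbb F_q^r\to\mathbb F_q$ restricts to a label on every window. We call its values *correct* and all other values *wrong*.

Consider nonnegative measures $\mu_I$ on the labels of each window $I$. We call this family $(\bar\mu,\eta)$*-consistent* if two conditions hold:

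- Each total mass is within $\eta$ of $\bar\mu$.
- For each point $\xi\in I$, the image of $\mu_I$ under evaluation at $\xi$ is within $2\eta$ of $\mu_\xi$ in $\ell_1$.

Let $\ell_\xi$ be the mass that $\mu_\xi$ gives to wrong values. Let $M_I$ be the largest atom of $\mu_I$. Averages $\mathbb E_\xi$ are uniform over all points.

**Lemma A3.** For a $(\bar\mu,\eta)$-consistent family, the following hold.

(a) For every point $\xi'$, $\mathbb E_\xi\ell_\xi\ge(1-\beta)\ell_{\xi'}-4r\eta$.

(b) If $\mu_{\xi'}(c^*(\xi'))=0$ for some point $\xi'$, then $\mathbb E_\xi M_\xi\le\frac78\bar\mu+8r\eta$.

*Proof.* (a) On a line $I$ through $\xi'$, the labels other than $c^*|_I$ have mass at least $\ell_{\xi'}-2\eta$. Each is wrong on at least a fraction $1-h/q$ of $I$. Therefore

$$\mathbb E_{\xi\in I}\,\ell_\xi\ge(1-h/q)\ell_{\xi'}-4\eta.$$

Resampling the $r$ coordinates in turn produces a uniform point. Iterate the inequality and use $rh/q\le\beta$.

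(b) We first claim that some point or line $I$ has $M_I\le\frac34\bar\mu+3\eta$. Suppose not. At every point and line, the mass outside the heaviest label is then less than $\bar\mu/4-2\eta$. In particular, $\eta<\bar\mu/8$.

Let $c(\xi)$ be the heaviest value at $\xi$. The value at $\xi$ of the heaviest label of a line through $\xi$ has $\mu_\xi$-mass greater than $\frac34\bar\mu+\eta$, so it equals $c(\xi)$. Thus $c$ restricts to a label on every line.

For a clause, the labels that disagree with $c$ at a given variable have mass less than $\bar\mu/4$. The total mass is at least $\bar\mu-\eta>\frac34\bar\mu$, so some label agrees with $c$ at all variables of the clause. Hence $c=c^*$. This contradicts $\mu_{\xi'}(c^*(\xi'))=0$ and proves the claim.

Next, fix a line $I$, and let $\tilde\mu_\xi$ be the image of $\mu_I$ at $\xi\in I$. Put

$$G_\xi=\sum_{c\ne c':\ c(\xi)=c'(\xi)}\mu_I(c)\mu_I(c').$$

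Every value $a$ satisfies $\tilde\mu_\xi(a)^2\le M_I\tilde\mu_\xi(a)+G_\xi$, and so $\tilde\mu_\xi(a)\le M_I+\sqrt{G_\xi}$. Also, $\mathbb E_{\xi\in I}G_\xi\le(h/q)(\bar\mu+\eta)^2$. It follows that

$$\mathbb E_{\xi\in I}M_\xi\le M_I+\sqrt{h/q}\,(\bar\mu+\eta)+2\eta.$$

In the other direction, $M_I\le M_\xi+2\eta$ for every $\xi\in I$.

Start from the point or line given by the claim, and resample each coordinate once. If we start from a line, its own direction goes first. The last two inequalities and $r\sqrt{h/q}\le\beta$ give

$$\mathbb E_\xi M_\xi\le\tfrac34\bar\mu+3\eta+\beta(\bar\mu+\eta)+4r\eta\le\tfrac78\bar\mu+8r\eta.\qquad∎$$

## Appendix B. Proofs

### B.1 Proof of Lemma 1

Pointwise, $e=s\Delta$ with $s\in[s_0,s_1]$. Hence $(e-s_0\Delta)(s_1\Delta-e)\ge0$, and

$$(s_0+s_1)\langle e,\Delta\rangle\ge\|e\|^2+s_0s_1\|\Delta\|^2\ge2\sqrt{s_0s_1}\,\|e\|\|\Delta\|.$$

This proves (a).

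For (b), we may assume $e\ne0$. If $\rho=1$, then $Te=e$, and the claim follows from $e\Delta\ge e^2/s_1$. Otherwise, the angle between $Te$ and $e$ has cosine $\|Te\|/\|e\|\ge\sqrt\rho$. By (a) and the triangle inequality for angles, the angle between $Te$ and $\Delta$ has cosine at least

$$\cos(\arccos\gamma+\arccos\sqrt\rho)=\kappa/\sqrt\rho>0.$$

Now use $\|Te\|\ge\sqrt\rho\|e\|$ and $\|\Delta\|\ge\|e\|/s_1$. ∎

### B.2 Proof of Theorem 1

Let $\Psi$ consist of the $2^K$ sign functions of $z$. The criterion equals $\max_{\psi\in\Psi}\mathbb E_nR_\theta\psi$. Its population version is $\mathbb E|T(g-f_\theta)|$, which vanishes at $\theta^*$. At $\tilde\theta$, it is therefore at most twice the bound in Lemma A1. Finally,

$$\rho\|g-f_{\tilde\theta}\|^2\le\|T(g-f_{\tilde\theta})\|^2\le2s_1B\,\mathbb E|T(g-f_{\tilde\theta})|.\qquad∎$$

### B.3 Proof of Theorem 2

Condition on the first sample, and let $\|\cdot\|_n$ be the empirical norm on the second. The set $\{H_\theta\}$ is convex and has diameter at most $2B$. Let $\Pi$ be the projection onto it.

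Step 2 is the Frank–Wolfe algorithm for $\|u-H_\theta\|_n^2$. After $m$ steps, its objective exceeds the minimum by at most $4\,\mathrm{diam}^2/(m+2)$ (Jaggi, 2013, Theorem 1). This excess is at least $\|H_\theta-\Pi u\|_n^2$. Thus $\|H_{\theta_{t+1}}-\Pi u\|_n\le4B/n$.

Put $Z_t=H_{\theta^*}-H_{\theta_t}$. Since $\Pi$ is nonexpansive,

$$\|Z_{t+1}\|_n^2\le\|Z_t-\nu R_{\theta_t}\|_n^2+\frac{16B^2}{n}\le\|Z_t\|_n^2-2\nu\,\mathbb E_n[R_{\theta_t}Z_t]+\frac{17B^2}{n}.$$

Summing over $t$ gives

$$\frac1n\sum_{t=1}^n\mathbb E_n[R_{\theta_t}Z_t]\le\frac{11BL}{\sqrt n}.$$Apply Lemma A1 with $\Psi=\{\hat\pi_j\}$. Replacing $\mathbb E_n$ by $\mathbb E$ costs at most $CBL\sqrt{\log(2d/\delta)/n}$. Replacing $\hat\pi$ by $\pi$ then costs at most $2BL\delta_n$. The $t$th term has now become

$$\langle T(g-f_{\theta_t}),F_{\theta^*}-F_{\theta_t}\rangle\ge(\kappa/s_1)\|g-f_{\theta_t}\|^2,$$

by Lemma 1. Jensen's inequality gives the stated bound.

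For a $K$-valued instrument, let $n_a$ be the cell counts, and set $\hat\pi_j=0$ on empty cells. Conditionally on the counts, Hoeffding's inequality gives

$$|\hat\pi_j(a)-\pi_j(a)|^2\le\frac{C\log(2dK/\delta)}{n_a+1}\qquad\text{for all }j,a$$

with probability at least $1-\delta$. Since $\mathbb E\sum_a\mathbb P(z=a)/(n_a+1)\le K/n$, Markov's inequality proves the last claim. ∎

### B.4 Proof of Lemma 2

**Construction.** We use the encoding of Appendix A. The constants $k\ge2$ and $\beta$ will depend only on $\epsilon$.

Let $J$ be a collection of at most $k+1$ windows. Let $\Sigma_J$ be the set of functions on their union that restrict to a label on each of them. The coordinates of $w$ are $w_J(c)$ for $c\in\Sigma_J$. The empty collection contributes a single coordinate, which is $w_0$.

The rows of $Aw=0$ are the equations

$$\sum_{c\in\Sigma_J:\ c\text{ extends }c'}w_J(c)-w_{J'}(c')=0,\qquad J'\subsetneq J,\quad c'\in\Sigma_{J'}. \tag{4}$$

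Let $D$ be the number of collections, and let $w_J^*$ be the unit mass at the restriction of $c^*$.

For points $\xi_1,\dots,\xi_j$ and values $\alpha_1,\dots,\alpha_j$, let $P_j(\xi_1,\dots,\xi_j;\alpha)$ be the coordinate of $w_{\{\xi_1,\dots,\xi_j\}}$ with these values. It is zero if there is no such coordinate. Take $\mathcal I=(\mathbb F_q^r)^k$, $\mathcal A=\mathbb F_q^k$ and $V(w)=P_k$. Everything has polynomial size, and (a) is immediate.

**Conditioning.** Fix $w\ge0$ and put $\eta=\|Aw\|_1$. Each marginalization in (4) holds with $\ell_1$ error at most $\eta$.

Take a *prefix*, meaning $j<k$ points together with values for them. For a window $I$ and a label $c$, let $\mu_I(c)$ be the coordinate of $w_{\{\xi_1,\dots,\xi_j,I\}}$ that agrees with both the prefix and $c$. It is zero if there is no such coordinate.

This family is $(P_j,\eta)$-consistent. The condition on total masses follows directly from (4). For $\xi\in I$, compare both $\mu_I$ and $\mu_\xi$ with the collection $\{\xi_1,\dots,\xi_j,I,\xi\}$. The atoms of $\mu_\xi$ are the values of $P_{j+1}$ for the prefix extended by $\xi$.

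From now on, $\ell_\xi$ refers to the empty prefix. Put $\ell=\max_\xi\ell_\xi$, so that $\ell\le w_0+\eta$.

**Large violations.** Suppose $rq^k\eta\ge\beta\ell$. Each row of $V(w)$ has total mass within $\eta$ of $w_0$. Its mass away from the correct entry is at most $k(\ell+\eta)$. Therefore

$$|V(w)-w_0V^*|\le2k(\ell+\eta)+\eta.$$

Since $\eta\le\sqrt N\|Aw\|_2$, this gives (2) with $\lambda=0$ and a polynomial $Q$.

We may thus assume

$$rq^k\eta<\beta\ell. \tag{5}$$

Set $\lambda=\min(\ell,w_0)$. Then $|\lambda-\ell|\le\eta$ and $\ell\le2\lambda$. Split $V(w)=V'+V''$, where $V'$ contains the entries whose first value is wrong.

**A wrong first value.** Let $W_j$ be the sum of $P_j^2$ over value vectors with a wrong first value, averaged over the points. Then $W_1\le\ell^2$ and $W_k=|V'|^2$.

A prefix with a wrong first value gives zero mass to the correct value at $\xi_1$, so Lemma A3(b) applies. If the prefix has mass $\bar\mu$, then

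$$\mathbb E_\xi\sum_a\mu_\xi(a)^2\le(\bar\mu+\eta)\big(\tfrac78\bar\mu+8r\eta\big)\le\tfrac78\bar\mu^2+9r\eta\bar\mu+8r\eta^2.$$

For fixed points there are at most $q^k$ such prefixes, and their masses sum to at most $\ell+\eta\le2\ell$. By (5), $W_{j+1}\le\frac78W_j+26\beta\ell^2$. Hence

$$|V'|^2\le\big((7/8)^{k-1}+208\beta\big)\ell^2. \tag{6}$$

**A correct first value.** Let $\chi(\xi,\xi')$ be the mass that $w_{\{\xi,\xi'\}}$ gives to being correct at $\xi$ and wrong at $\xi'$.

Use a wrong value at $\xi'$ as a prefix, and call its mass $\bar\mu$. The resulting family has wrong mass $\bar\mu$ at $\xi'$. By Lemma A3(a), its average correct mass is at most $\beta\bar\mu+5r\eta$. Summing over the wrong values and using (5), we obtain

$$\mathbb E_\xi\chi(\xi,\xi')\le6\beta\ell.$$

For the empty prefix, Lemma A3(a) gives $\mathbb E_\xi(\ell-\ell_\xi)\le5\beta\ell$. Since $0\le\chi\le2\ell$ and $0\le\ell-\ell_\xi\le\ell$,

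$$\mathbb E\chi^2\le12\beta\ell^2,\qquad\mathbb E(\ell-\ell_\xi)^2\le5\beta\ell^2. \tag{7}$$

The row of $V''$ indexed by $(\xi_1,\dots,\xi_k)$ has total mass within $2\eta$ of $w_0-\ell_{\xi_1}$. At most $\sum_{j\ge2}(\chi(\xi_1,\xi_j)+\eta)$ of this lies away from the correct entry. Its $\ell_1$ distance from the same row of $(w_0-\lambda)V^*$ is therefore at most

$$(\ell-\ell_{\xi_1})+2\sum_{j\ge2}\chi(\xi_1,\xi_j)+(2k+1)\eta.$$

By (5) and (7), $|V''-(w_0-\lambda)V^*|\le Ck\sqrt\beta\,\ell$ for an absolute constant $C$. Together with (6), this gives

$$|V(w)-(w_0-\lambda)V^*|\le2\lambda\left\{\big((7/8)^{k-1}+208\beta\big)^{1/2}+Ck\sqrt\beta\right\}.$$

Choosing first $k$ large and then $\beta$ small proves (b).

**Part (c).** If $\mathbf 1'w=D$, the masses of the $D$ blocks $w_J$ average to one. Each is within $\eta$ of $w_0$, so $|w_0-1|\le\eta$. Replacing $w_0$ by $1$ and $\lambda$ by $\min(\lambda,1)$ costs at most $3\eta$ in (2). Enlarging $Q$ absorbs this. ∎

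### B.5 Proof of Lemma 3

The case $\lambda=0$ is trivial, so let $\lambda>0$.

**Convex links.** Choose a rational $a_0$ with positive right derivative. Let $U=t/p$ with probability $p$, and $U=-t/(1-p)$ otherwise. On these two events, $e_\lambda=\lambda Us_+$ and $e_\lambda=\lambda Us_-$ respectively, where $s_\pm$ are chord slopes of $\sigma$.

By convexity, $s_+$ lies between the slope over $[a_0,a_0+t/p]$ and $s_1$. Likewise, $s_-$ lies between $s_0$ and the slope over $[a_0-t/(1-p),a_0]$. As $t\to\infty$, we therefore have $s_+\to s_1$ and $s_-\to s_0$, uniformly in $\lambda$. Thus

$$\frac{(\mathbb Ee_\lambda)^2}{\mathbb Ee_\lambda^2}=\frac{(s_+-s_-)^2}{s_+^2/p+s_-^2/(1-p)}\longrightarrow\frac{(s_1-s_0)^2}{s_1^2/p+s_0^2/(1-p)}.$$

As $p\to s_1/(s_0+s_1)$ within $(0,1)$, the limit tends to $1-\gamma^2$. Choose a rational $p$ close enough, and then a large rational $t$. The second inequality in (3) holds because $s_+$ is bounded away from zero.

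**Sigmoidal links.** Choose rationals $a_0<a_0+t$ in the half-line of convexity, with positive right derivative $c_0$ at $a_0$. Let $U=t$ with probability $p$. Otherwise let $U=-t'$, where $t'=pt/(1-p)$.

On the first event, $e_\lambda$ is a constant that is at least $c_0t\lambda$. On the second, convexity gives

$$|e_\lambda|\le\lambda\big(\sigma(a_0)-\sigma(a_0-t')\big)\le\lambda(\sup\sigma-\inf\sigma).$$

This bound does not depend on $p$. Hence $(\mathbb Ee_\lambda)^2/\mathbb Ee_\lambda^2\to1$ as $p\to1$, uniformly in $\lambda$. Both inequalities in (3) follow. ∎

### B.6 Proof of Theorem 3

Replacing $(\sigma(u),x,y)$ by $(-\sigma(-u),-x,-y)$ reduces the concave case to the convex one.

We use the following theorem of Valiant and Vazirani (1986). Suppose a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable 3-CNF formula with probability at least $1/2$. Then NP = RP.

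Fix $\rho<\rho'<1-\gamma^2$, and take $a_0$ and $U$ from Lemma 3. Let $\bar g$ and $\tau^2>0$ be the mean and variance of $\sigma(a_0+U)$. Given a uniquely satisfiable formula, apply Lemma 2 with a small constant $\epsilon$. Below, $c$ and $C$ are positive constants that depend only on $\sigma,\rho,\rho',a_0,U$.

**Step 1: the design.** Let $\Omega$ be a list of polynomially many vectors in $\{\pm1\}^N$ whose uniform distribution is four-wise independent. Such a list can be constructed in polynomial time (Alon et al., 1986). We close it under negation. Let $p_0\in(0,1)$ and $\Lambda>0$ be rationals, to be chosen in Step 2.

We generate $y$, $z$ and a random affine function $F(w)$ as follows.

- With probability $p_0$, set $z=0$ and $y=\bar g$. Draw $i$ uniformly from $\mathcal I$, and draw independent copies $(U_\alpha)_{\alpha\in\mathcal A}$ of $U$. Set $F(w)=a_0+\sum_\alpha V(w)_{i\alpha}U_\alpha$.
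- With probability $1-p_0$, draw $\omega$ uniformly from $\Omega$. Set $z=\omega$, $y=\sigma(a_0)$ and $F(w)=a_0+\Lambda\omega'Aw$.

Write $F(w)=a_0+a'w$, and let $x=(a_0\mathbf 1+Da)/B$. Here $B$ is large enough that $x$ always lies in $[-1,1]^d$. Then $F_\theta(x)=F(D\theta)$ on $\Theta$.

Take $\theta^*=w^*/D$. Write $\mathbb E_0$ and $\mathbb E_1$ for expectations given $z=0$ and $z\ne0$.

When $z=0$, Lemma 2(a) gives $g(x)=\sigma(a_0+U^*)$, where $U^*=\sum_\alpha V^*_{i\alpha}U_\alpha$ has the law of $U$. When $z\ne0$, we have $g(x)=\sigma(a_0)$. Thus $\mathbb E[y-g(x)\mid z]=0$. The distribution is explicit, and it can be sampled without the satisfying assignment.

**Step 2: the instruments have strength $\rho$.** Fix $\theta\in\Theta$, and put $w=D\theta$ and $e=g-f_\theta$. Take $\lambda$ from Lemma 2(c), and define $e_\lambda$ with $U^*$ in place of $U$. The $U_\alpha$ are uncorrelated with mean zero, so

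$$\big(\mathbb E_0(e-e_\lambda)^2\big)^{1/2}\le s_1\|U\|\,|V(w)-(1-\lambda)V^*|\le C(\epsilon\lambda+Q\|Aw\|_2).$$

Let $\zeta=Q\|Aw\|_2$ in the convex case, and $\zeta=\min(Q\|Aw\|_2,1)$ in the sigmoidal case. A sigmoidal link is bounded, so in both cases the left side above is at most $C(\epsilon\lambda+\zeta)$. Lemma A2 and (3) now give, for small enough $\epsilon$,

$$(\mathbb E_0e)^2-\rho\,\mathbb E_0e^2\ge c\lambda^2-C\epsilon^2\lambda^2-C\zeta^2\ge-C\zeta^2. \tag{8}$$

The variable $\omega'Aw$ is symmetric. Its second moment is $\|Aw\|_2^2$, and its fourth moment is at most $3\|Aw\|_2^4$. By the Paley–Zygmund inequality, it is at least $\|Aw\|_2/2$ with probability at least $3/32$.

For $t\ge0$, the increment $\sigma(a_0+t)-\sigma(a_0)$ is at least $ct$ in the convex case. It is at least $c\min(t,1)$ in the sigmoidal case. Consequently,

$$\mathbb E_1e^2\ge\begin{cases}c\,\Lambda^2\|Aw\|_2^2&\text{(convex)},\\ c\min(\Lambda\|Aw\|_2,1)^2&\text{(sigmoidal)}.\end{cases} \tag{9}$$

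On $\{z\ne0\}$, the regressor is a function of $z$. Therefore

$$\|Te\|^2-\rho\|e\|^2=p_0\big\{(\mathbb E_0e)^2-\rho\,\mathbb E_0e^2\big\}+(1-p_0)(1-\rho)\,\mathbb E_1e^2. \tag{10}$$

By (8) and (9), the following choices make (10) nonnegative for every $\theta$.

- In the convex case, fix any $p_0<1$, and let $\Lambda$ be a large constant multiple of $Q$.
- In the sigmoidal case, take $\Lambda=Q$, and let $p_0$ be a small constant.

Assumption 2 follows. The numbers $d,K,B$ are polynomial in the size of the formula, and $Y$ is constant.

**Step 3: an estimate reveals the assignment.** Fix $b\in(0,1)$, and require also that $\epsilon<b/8$. Suppose that

$$\mathbb E_0(\hat g-g)^2\le(1-b)\tau^2. \tag{11}$$

Truncating $\hat g$ to a fixed interval that contains the two values of $\sigma(a_0+U)$ preserves (11).

The variables $\tilde U_\alpha=U_\alpha/\|U\|$ are orthonormal. Since $U$ has two values, on $\{z=0\}$ we have

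$$g(x)=\bar g+\tau\sum_\alpha V^*_{i\alpha}\tilde U_\alpha.$$

Define $\hat V_{i\alpha}=\tau^{-1}\mathbb E_0[\hat g(x)\tilde U_\alpha\mid i]$. Bessel's inequality and (11) give $|\hat V-V^*|\le1-b/2$.

We can simulate the pairs $(x,(U_\alpha))$ for each $i$, and all variables involved are bounded. In polynomial time we thus obtain, with probability at least $0.9$, a rational array $\tilde V$ with $|\tilde V-V^*|\le1-b/4$. Since $|V^*|=1$, it follows that $\tilde V\cdot V^*\ge b/4$ and $|\tilde V|\le2$.

Now solve the linear program

$$\max\{\tilde V\cdot V(w):\ w\ge0,\ Aw=0,\ w_0=1\}.$$

The point $w^*$ is feasible. By (2), every feasible $w$ satisfies

$$\tilde V\cdot(V(w)-V^*)\le-\lambda(b/4-2\epsilon).$$

Every maximizer therefore has $\lambda=0$, and hence $V(w)=V^*$. This gives the satisfying assignment.

**Step 4: conclusion.** Note that $\|\hat g-g\|^2\ge p_0\mathbb E_0(\hat g-g)^2$. In the sigmoidal case, take $b=1/2$ and $\epsilon_0=p_0\tau^2/2$.

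In the convex case,

$$\operatorname{Var}g(x)=p_0\tau^2+p_0(1-p_0)(\bar g-\sigma(a_0))^2,$$

which does not depend on the formula. Take $b=\epsilon_1/2$. Choose $p_0$ so close to one that $(1-\epsilon_1)\operatorname{Var}g(x)\le(1-b)p_0\tau^2$.

In both cases the guarantee in the theorem implies (11). An estimator with that guarantee would find the assignment with probability at least $\frac23\cdot0.9>\frac12$. This would give NP = RP. ∎

### B.7 Proof of Theorem 4

Fix a rational $p\in(\rho,1)$. Let $U=1/p$ with probability $p$, and $U=-1/(1-p)$ otherwise. Then $\mathbb E\sigma(U)=1$ and $\mathbb E\sigma(U)^2=1/p$.

With probability $p_0=1/2$, generate the cell $z=0$ as in B.6, with $a_0=0$ and $F(w)=w'x$. Otherwise, draw $x$ uniformly from the following list of $K'=2N+d+1$ vectors, and let $z$ record its position:

- the rows of $\Lambda A$ and of $-\Lambda A$, with $y=0$;
- the $d$ vectors $-\Lambda\iota_j$, with $y=0$;
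- the vector $\Lambda\iota_0$ belonging to the coordinate $w_0$, with $y=\Lambda$.

The moment condition holds for $g(x)=\sigma(w^{*\prime}x)$. Rescaling $x$ puts $g$ in the form required by Assumption 1 and leaves $\mathcal N$ unchanged.

Let $f=\sum_l\sigma(w_l'x)$ and $e=g-f$. Write $w_l=w_l^+-w_l^-$ for the decomposition into positive and negative parts, and define

$$\zeta=\sum_l\big(\|Aw_l\|_1+\|w_l^-\|_1\big)+\Big|\sum_l(w_l^+)_0-1\Big|.$$

The sum of $|e|$ over the list is $\Lambda\zeta$. Hence $\mathbb E_1e^2\ge(\Lambda\zeta/K')^2$.

Apply Lemma 2(b) to each $w_l^+$, obtaining $\lambda_l\in[0,(w_l^+)_0]$. We have

$$\|Aw_l^+\|_2\le\|Aw_l\|_1+N\|w_l^-\|_1,\qquad|V(w_l^-)|\le\|w_l^-\|_1.$$

The link is 1-Lipschitz and positively homogeneous. Given $z=0$, the $L^2$ distance between $\sigma(w_l'x)$ and $((w_l^+)_0-\lambda_l)\sigma(U^*)$ is therefore at most

$$C\epsilon\lambda_l+CQN\big(\|Aw_l\|_1+\|w_l^-\|_1\big).$$

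Summing over $l$, with $\lambda=\sum_l\lambda_l$, gives

$$\big(\mathbb E_0(e-\lambda\sigma(U^*))^2\big)^{1/2}\le C(\epsilon\lambda+QN\zeta).$$

Apply Lemma A2 with $\bar e=\lambda\sigma(U^*)$ and $\rho'=p$. For small $\epsilon$, it yields

$$(\mathbb E_0e)^2-\rho\,\mathbb E_0e^2\ge-C(QN\zeta)^2.$$

If $\Lambda$ is a large constant multiple of $QNK'$, then (10) is nonnegative for every $f\in\mathcal N$. All of $d,K,B,Y$ are polynomial in the size of the formula.

Step 3 of B.6, with $b=1/2$, now recovers the assignment from any estimate with $\|\hat g-g\|^2\le\operatorname{Var}\sigma(U)/4$. ∎
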